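\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hw}{\mathcal{H}_{weak}}
\newcommand{\Hs}{\mathcal{H}_{strong}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Simpler Quantum Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boosting turns a learner that barely beats random guessing into one whose error is as small as desired. Izdebski and de Wolf~\cite{IdW20} showed how to do this efficiently for quantum learners, using Servedio's analysis of SmoothBoost, quantum approximate counting, and amplitude amplification. Abbas, Chen, Nguyen and de Wolf~\cite{ACNW25} later obtained a better bound from approximate Bregman projections. In this paper we prove the guarantees of the Izdebski--de Wolf theorem, with better parameters, without any of these tools. Our booster uses plain rejection sampling, ignores examples whose weight is too large, and skips an iteration when sampling takes too long. Its analysis rests on one inequality for the function $\min(w,1)$.
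\end{abstract}

\section{Introduction}

\subsection{Boosting}

Suppose we want to learn an unknown function $f:\mathcal{X}\to\{-1,1\}$ from a sample of $m$ labeled points, drawn independently from an unknown distribution~$\mathcal{D}$. At our disposal is a \emph{weak learner}~$\mathcal{W}$. Given $W$ examples from a distribution $D$ of our choice, it spends time $W$ and returns a hypothesis $h$ with
\[
\Pr_{x\sim D}[h(x)\neq f(x)]\leq 1/2-\gamma,
\]
taken from a class $\Hw$ of VC-dimension~$d$. We would like a \emph{strong} learner, which with probability at least $1-\delta$ has error at most $\eps$ under~$\mathcal{D}$.

Boosters such as AdaBoost~\cite{FS97} and SmoothBoost~\cite{Ser03} call $\mathcal{W}$ on a sequence of reweightings of the sample, favoring points on which earlier hypotheses did badly, and then let the hypotheses vote. The work lies in showing that the vote is right on most of the sample, and that the reweighted examples are cheap to produce. Textbook VC-theory then takes us from the sample to~$\mathcal{D}$.

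\subsection{Quantum boosting}

A quantum weak learner receives its examples in the coherent form
\begin{equation}\label{eq:qexample}
\ket{D}=\sum_x\sqrt{D(x)}\ket{x,f(x)},
\end{equation}
and the booster has to prepare these states. Following the first quantum speed-up for boosting, by Arunachalam and Maity~\cite{AM20}, Izdebski and de Wolf~\cite[Theorem~14]{IdW20} obtained a strong learner that takes a sample of size
\begin{equation}\label{eq:oldm}
m=\Theta\left(\frac{d\log^2(d/(\delta\eps\gamma))}{\eps^3\gamma^2}+\frac{\log(1/\delta)}{\eps^2}\right)
\end{equation}
(with a large enough constant), calls $\mathcal{W}$ at most $O(1/(\eps\gamma^2))$ times, and performs
\begin{equation}\label{eq:oldcost}
\tO\left(\frac{W}{\eps^{2.5}\gamma^4}+\frac{\sqrt{d}}{\eps^{3.5}\gamma^5}\right)
\end{equation}
further operations. Their algorithm, Quantum SmoothBoost, prepares examples by amplitude amplification and decides when to stop by approximate counting. For the number of iterations they quote two lemmas of Servedio~\cite{Ser03}, which contain the main difficulty of his analysis.

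Abbas et al.~\cite{ACNW25} lowered the cost to $\tO(W/(\sqrt{\eps}\gamma^4))$, starting from the boosters of Kale~\cite{Kal07} and of Barak, Hardt and Kale~\cite{BHK09}. Besides amplitude amplification, their proof uses Bregman projections onto dense measures, quantum mean estimation to approximate those projections, and a relative-entropy regret bound that tolerates approximate and infrequent projections.

\subsection{Our results}

We give a booster with a short and elementary analysis (Theorem~\ref{th:main}). On a sample of size~\eqref{eq:oldm} it calls $\mathcal{W}$ at most $O(\log(1/\eps)/\gamma^2)$ times, outputs an unweighted majority vote, and performs
\begin{equation}\label{eq:newcost}
\tO\left(\frac{W}{\eps\gamma^4}\right)
\end{equation}
further operations. It thus meets every guarantee of \cite[Theorem~14]{IdW20}, in the same model.

Sampling becomes expensive when the total weight of the examples is small. The algorithms of \cite{IdW20,ACNW25} both estimate this total, the first in order to stop and the second in order to rescale. We never need to know it, for the following reasons.
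\begin{itemize}
\item Our weights drift upward at a fixed rate, so that every point misclassified by the final vote ends with weight $w\geq 1$. The average of $\min(w,1)$ therefore bounds the empirical error.
\item Points of weight at least $1$ are hidden from the weak learner. The other weights can serve directly as acceptance probabilities, and the promise of the weak learner says that the average of $\min(w,1)$ does not grow.
\item If sampling takes too long, we skip the iteration. With high probability this happens only when the visible weights are small on average, and then the drift does little harm.
\end{itemize}
The proof is in Sections~\ref{sec:classical} and~\ref{sec:quantum}. Its only quantum ingredient is a controlled rotation followed by a measurement. The only results it quotes are the Vapnik--Chervonenkis inequality and Sauer's lemma, which underlie the earlier proofs too.

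The appendix has two supplements, on which the main proof does not depend. First, adding amplitude amplification recovers the bound of~\cite{ACNW25}, still without projections or estimation. Second, since our algorithm differs from the one named in \cite[Theorem~14]{IdW20}, we show that the same kind of inequality proves that theorem for Quantum SmoothBoost itself, without Servedio's lemmas.

\subsection{Related work}

The closest classical precursor is the filtering version of Freund's boost-by-majority algorithm~\cite{Fre95}. It already fixes the number of iterations in advance, gives up on hopeless points, and abandons an iteration when too few examples are accepted. We owe all three ideas to it. Its weights are binomial probabilities, which we replace by a truncated product of the linear factors familiar from multiplicative weights~\cite{AHK12}. Bshouty and Jackson~\cite{BJ99}, who introduced quantum examples, used them together with Freund's booster to learn DNF.

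Domingo and Watanabe~\cite{DW00} and Bshouty and Gavinsky~\cite{BG02} limit AdaBoost's weights so that it can run by rejection sampling. FilterBoost~\cite{BS07} takes a long run of rejections as evidence of small total weight. Potential-function analyses of smooth boosters appear in~\cite{KK09,DIK+21}, and the latter paper also withholds some examples from the weak learner. The rotation in Section~\ref{ssec:prep} is the standard first step of quantum rejection sampling~\cite{ORR13}, and is used in~\cite{IdW20} as well.

What we add is the choice of weights and potential that makes the whole argument this short, and the observation that it removes the need for the quantum subroutines. We do not claim a better running time than that of~\cite{ACNW25}.

\section{Preliminaries}

\subsection{PAC learning}

Throughout, $\gamma\in(0,1/2)$ is known, $\eps,\delta\in(0,1/2]$, and $d,W\geq 1$. The notation $\tO$ hides factors polylogarithmic in $m,W,1/\gamma,1/\eps$ and $1/\delta$. We set $\sign(0)=1$.

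The target $f$ belongs to a concept class~$\mathcal{C}$. The sample is $S=((x_1,f(x_1)),\ldots,(x_m,f(x_m)))$, with the $x_i$ drawn i.i.d.\ from~$\mathcal{D}$. Let $D_S$ be the distribution of $x_i$ for a uniformly random index~$i$, and let $\E_S$ denote expectation under~$D_S$. Write $\err(h,D)=\Pr_{x\sim D}[h(x)\neq f(x)]$. Then $\err(h,D_S)$ is the \emph{empirical error} of $h$, and $\err(h,\mathcal{D})$ is its \emph{generalization error}.

\begin{definition}
An algorithm with input $S$ is an $(\eps,\delta)$-PAC learner for $\mathcal{C}$ if, for every $f\in\mathcal{C}$ and every $\mathcal{D}$, its output $h$ satisfies $\err(h,\mathcal{D})\leq\eps$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Weak learning]\label{def:weak}
A $\gamma$-weak learner of complexity $W$ for $\mathcal{C}$ takes $W$ independent examples $(x,f(x))$ with $x\sim D$, for any $f\in\mathcal{C}$ and any distribution~$D$. At cost at most $W$ it returns an $h\in\Hw$ with $\err(h,D)\leq 1/2-\gamma$, or equivalently, $\E_{x\sim D}[f(x)h(x)]\geq 2\gamma$.
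\end{definition}

As in~\cite{IdW20}, the weak learner is assumed never to fail. If each run may fail with probability $\beta$, then $T$ runs add at most $T\beta$ to our failure probability.

\subsection{How large should the sample be?}

Let $\Pi_{\mathcal{H}}(m)$ be the largest number of different labelings that a class $\mathcal{H}$ induces on $m$ points. We use two textbook facts.

\begin{theorem}[Vapnik--Chervonenkis inequality and Sauer's lemma; {\cite[Chapter~2]{SF12}}]\label{th:vc}
For every class $\mathcal{H}$ of $\{-1,1\}$-valued hypotheses and every $\eta>0$,
\[
\Pr_S[\exists h\in\mathcal{H}:\err(h,\mathcal{D})>\err(h,D_S)+\eta]\leq 8\,\Pi_{\mathcal{H}}(m)\,e^{-m\eta^2/32}.
\]
If $\mathcal{H}$ has VC-dimension $d$ and $m\geq d\geq 1$, then $\Pi_{\mathcal{H}}(m)\leq(em/d)^d$.
\end{theorem}

Our output will be a majority vote of at most $T$ weak hypotheses, that is, an element of
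\[
\Hs=\{\sign(h_1+\cdots+h_T)\mid h_1,\ldots,h_T\in\Hw\cup\{0\}\}.
\]
The labels of a vote are determined by those of the voters, so $\Pi_{\Hs}(m)\leq(1+(em/d)^d)^T\leq(2em/d)^{dT}$. With $\eta=\eps/2$, the probability in Theorem~\ref{th:vc} is thus at most $8(2em/d)^{dT}e^{-m\eps^2/128}$. This is at most $\delta/2$ whenever
\begin{equation}\label{eq:m}
m\geq C\cdot\frac{dT\log(T/\eps)+\log(1/\delta)}{\eps^2},
\end{equation}
for a suitable absolute constant~$C$. We conclude:

\begin{claim}\label{cl:gen}
Suppose \eqref{eq:m} holds. Except with probability $\delta/2$, every $h\in\Hs$ with empirical error at most $\eps/2$ has generalization error at most~$\eps$.
\end{claim}

For $T=O(1/(\eps\gamma^2))$, the sample size~\eqref{eq:oldm} satisfies~\eqref{eq:m}.

\subsection{Quantum PAC learning}

We work in the model of~\cite{IdW20}. A \emph{quantum} weak learner is as in Definition~\ref{def:weak}, except that its input is $W$ copies of the state $\ket{D}$ of Eq.~\eqref{eq:qexample}. Measuring these gives classical examples, so classical weak learners are a special case. Elementary gates (including one-qubit rotations), arithmetic operations, queries to the sample, and evaluations of a weak hypothesis each cost $\tO(1)$. The last two may be done in superposition. In particular, one copy of $\ket{D_S}$ costs $\tO(1)$.\footnote{This is the uniform case of the conversion from indices to examples at the end of \cite[Section~4.1]{IdW20}. A bare query leaves the index $i$ next to the example. That conversion therefore presupposes either a memory that lets us erase $i$, or a weak learner that accepts examples tagged with their index. Our proof is the same under both readings, because it never touches the index.}

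\section{CutoffBoost}\label{sec:classical}

We begin with the classical version of the booster. Its parameters are
\[
T=\left\lceil\frac{\ln(4/\eps)}{\ln(1+\gamma^2)}\right\rceil,\qquad
\kappa=\frac{\eps}{8\gamma^2T},\qquad
R=\left\lceil\frac{\ln(2TW/\delta)}{\kappa}\right\rceil,
\]
so $T=O(\log(1/\eps)/\gamma^2)$ and $R=\tO(1/\eps)$. Iteration $t$ produces a function $h_t\in\Hw\cup\{0\}$, where $h_t=0$ means that the iteration was skipped. The functions from earlier iterations define weights and cut-off weights
\begin{equation}\label{eq:weights}
w_t(x)=(1+\gamma^2)^{-T}\prod_{s<t}\bigl(1+2\gamma^2-\gamma f(x)h_s(x)\bigr),
\qquad
M_t(x)=\begin{cases}w_t(x)&\text{if }w_t(x)<1,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
All factors are positive, so $M_t(x)\in[0,1]$. The weights are not stored. We compute them from the labeled example $(x,f(x))$ when needed.

The \emph{filter} of iteration $t$ draws a uniformly random example $(x,f(x))$ from $S$ and accepts it with probability $M_t(x)$. We will use only the following property of it.
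\begin{itemize}
\item[(F)] Given $S$ and $h_1,\ldots,h_{t-1}$, the runs of the filter are independent. Each accepts with probability $\mu_t=\E_S[M_t]$, and then yields an example for the distribution $D_t(x)=D_S(x)M_t(x)/\mu_t$.
\end{itemize}

\begin{algorithm}[ht]
\caption{CutoffBoost}\label{alg:cutoff}
\begin{algorithmic}[1]
\Require A $\gamma$-weak learner $\mathcal{W}$ of complexity $W$, a sample $S$, and parameters $\eps,\delta$.
\Ensure A hypothesis $h\in\Hs$.
\For{$t=1,\ldots,T$}
\For{$j=1,\ldots,W$}
\State\label{step:filter} Run the filter until it accepts, but at most $R$ times. Keep the accepted example, if any.
\EndFor
\State If $W$ examples were kept, run $\mathcal{W}$ on them to get $h_t$. Otherwise \emph{skip}: set $h_t\gets 0$.
\EndFor
\State \Return $h=\sign(h_1+\cdots+h_T)$.
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg:cutoff} through the potential
\[
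\Phi_t=\E_S[\min(w_t,1)].
\]
The next three claims say that it bounds the empirical error, that it can grow only in skipped iterations, and that it probably stays small.

\begin{claim}\label{cl:error}
The output satisfies $\err(h,D_S)\leq\Phi_{T+1}$.
\end{claim}

\begin{proof}
If $h(x)\neq f(x)$, then at least as many $h_t$ vote wrongly on $x$ as correctly. Pair each correct vote with a different wrong one. To the product in~\eqref{eq:weights}, a pair contributes
\[
(1+2\gamma^2-\gamma)(1+2\gamma^2+\gamma)=1+3\gamma^2+4\gamma^4\geq(1+\gamma^2)^2,
\]
while each unpaired wrong vote and each skipped iteration contributes at least $1+\gamma^2$. Hence $w_{T+1}(x)\geq 1$, so $\min(w_{T+1},1)$ equals $1$ on every misclassified point.
\end{proof}

\begin{claim}\label{cl:step}
If iteration $t$ is skipped, then $\Phi_{t+1}\leq\Phi_t+2\gamma^2\mu_t$. Otherwise $\Phi_{t+1}\leq\Phi_t$.
\end{claim}

\begin{proof}
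At every point $x$ we have
\begin{equation}\label{eq:key}
\min(w_{t+1},1)-\min(w_t,1)\leq M_t\cdot(2\gamma^2-\gamma fh_t).
\end{equation}
Indeed, if $w_t\geq 1$, then the left-hand side is at most $0$ and the right-hand side is~$0$. If $w_t<1$, then the left-hand side is at most $w_{t+1}-w_t$, which equals the right-hand side.

Now apply $\E_S$. If $h_t=0$, the right-hand side becomes $2\gamma^2\mu_t$. Otherwise $\mu_t>0$ and $\mathcal{W}$ was run on examples for $D_t$, by~(F). The right-hand side then becomes $\gamma\mu_t(2\gamma-\E_{D_t}[fh_t])$, which is at most $0$ by Definition~\ref{def:weak}.
\end{proof}

\begin{claim}\label{cl:empirical}
For every sample $S$, except with probability $\delta/2$, we have $\err(h,D_S)\leq\eps/2$.
\end{claim}

\begin{proof}
Fix $h_1,\ldots,h_{t-1}$. If $\mu_t\geq\kappa$, then by (F) iteration $t$ is skipped with probability at most $W(1-\kappa)^R\leq We^{-\kappa R}\leq\delta/(2T)$. So except with probability $\delta/2$, every skipped iteration has $\mu_t<\kappa$.\footnote{The vote is then nonempty: the first iteration is not skipped, since $\mu_1=(1+\gamma^2)^{-T}>\eps/5>\kappa$.} In that case Claims~\ref{cl:error} and~\ref{cl:step} give
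\[
\err(h,D_S)\leq\Phi_{T+1}\leq\Phi_1+2\gamma^2\kappa T=(1+\gamma^2)^{-T}+\eps/4\leq\eps/2.\qedhere
\]
\end{proof}

\section{Quantum Cutoff Boosting}\label{sec:quantum}

To boost a quantum weak learner, we only need a filter that has property (F) for quantum examples.

\subsection{Filtering quantum examples}\label{ssec:prep}

\begin{claim}\label{cl:filter}
There is a procedure that uses one copy of $\ket{D_S}$ and $\tO(T)$ further operations, accepts with probability $\mu_t$, and upon acceptance outputs exactly~$\ket{D_t}$.
\end{claim}

\begin{proof}
We know which earlier iterations were skipped, so $M_t(x)$ is a known function of the number $k$ of indices $s<t$ with $h_s(x)=f(x)$. Compute $k$ from $\ket{x,f(x)}$ into a counter. For each of the at most $T$ possible values of $k$, rotate a fresh qubit by the appropriate angle, controlled on the counter having that value. Then uncompute the counter. In $\tO(T)$ operations this turns $\ket{D_S}\ket{0}$ into
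\[
\sum_x\sqrt{D_S(x)}\ket{x,f(x)}\left(\sqrt{M_t(x)}\ket{0}+\sqrt{1-M_t(x)}\ket{1}\right).
\]
The part ending in $\ket{0}$ is $\sqrt{\mu_t}\ket{D_t}\ket{0}$, or zero if $\mu_t=0$. Measure the last qubit and accept on outcome~$0$.
\end{proof}

\subsection{Quantizing CutoffBoost}

\emph{Quantum CutoffBoost} is Algorithm~\ref{alg:cutoff} with the filter of Claim~\ref{cl:filter}, run each time on a fresh copy of $\ket{D_S}$. Property (F) holds, and hence so does Claim~\ref{cl:empirical}. Together with Claim~\ref{cl:gen}, it shows that the generalization error is at most $\eps$, except with probability $\delta/2+\delta/2$.

As for the cost, the weak learner is called at most $T$ times. The filter is run at most $TWR$ times, at cost $\tO(T)$ each. Substituting $T=O(\log(1/\eps)/\gamma^2)$ and $R=\tO(1/\eps)$ completes the proof of the main theorem.

\begin{theorem}\label{th:main}
Suppose $\mathcal{C}$ has a $\gamma$-weak quantum learner of complexity $W$ whose hypothesis class has VC-dimension~$d$. For every sample size satisfying~\eqref{eq:m}, and in particular for~\eqref{eq:oldm}, Quantum CutoffBoost is an $(\eps,\delta)$-PAC learner for $\mathcal{C}$ with output in $\Hs$. In the worst case it makes $O(\log(1/\eps)/\gamma^2)$ calls to the weak learner and performs
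\[
\tO(T^2WR)=\tO\left(\frac{W}{\eps\gamma^4}\right)
\]
further operations, counting gates, classical steps, sample queries and evaluations of weak hypotheses.
\end{theorem}

Since $\log(1/\eps)=O(1/\eps)$, and \eqref{eq:newcost} is at most the first term of~\eqref{eq:oldcost}, this gives all the bounds of \cite[Theorem~14]{IdW20}. For $\eps=\delta=1/3$ the cost is $\tO(W/\gamma^4)$, compared with $\tO(W/\gamma^4+\sqrt{d}/\gamma^5)$ there.

\section{Future work}

We end with two questions.
\begin{itemize}
\item One factor $1/\gamma^2$ in the cost comes from evaluating all earlier hypotheses in every run of the filter. How much of it can be saved while keeping the analysis elementary?
\item CutoffBoost ignores points on which the vote is badly wrong, which is where mislabeled examples would tend to end up. How much noise of each standard type can it tolerate?
\end{itemize}

\begin{thebibliography}{ACNW25}

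\bibitem[ACNW25]{ACNW25}
A.~Abbas, Y.~Chen, T.~Nguyen, and R.~de Wolf.
QuantumBoost: A lazy, yet fast, quantum algorithm for learning with weak hypotheses.
arXiv:2510.05089, 2025.

\bibitem[AHK12]{AHK12}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem[AM20]{AM20}
S.~Arunachalam and R.~Maity.
Quantum boosting.
In \emph{Proceedings of ICML}, 2020. arXiv:2002.05056.

\bibitem[BG02]{BG02}
N.~Bshouty and D.~Gavinsky.
On boosting with polynomially bounded distributions.
\emph{Journal of Machine Learning Research}, 3:483--506, 2002.

\bibitem[BHK09]{BHK09}
B.~Barak, M.~Hardt, and S.~Kale.
The uniform hardcore lemma via approximate Bregman projections.
In \emph{Proceedings of SODA}, 2009.

\bibitem[BHMT02]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
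\emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BJ99]{BJ99}
N.~Bshouty and J.~Jackson.
Learning DNF over the uniform distribution using a quantum example oracle.
\emph{SIAM Journal on Computing}, 28(3):1136--1153, 1999.

\bibitem[BS07]{BS07}
J.~Bradley and R.~Schapire.
FilterBoost: Regression and classification on large datasets.
In \emph{Proceedings of NIPS}, 2007.

\bibitem[DIK$^+$21]{DIK+21}
I.~Diakonikolas, R.~Impagliazzo, D.~Kane, R.~Lei, J.~Sorrell, and C.~Tzamos.
Boosting in the presence of Massart noise.
In \emph{Proceedings of COLT}, 2021. arXiv:2106.07779.

\bibitem[DW00]{DW00}
C.~Domingo and O.~Watanabe.
MadaBoost: A modification of AdaBoost.
In \emph{Proceedings of COLT}, 2000.

\bibitem[Fre95]{Fre95}
Y.~Freund.
Boosting a weak learning algorithm by majority.
\emph{Information and Computation}, 121(2):256--285, 1995.

\bibitem[FS97]{FS97}
Y.~Freund and R.~Schapire.
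A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[IdW20]{IdW20}
A.~Izdebski and R.~de Wolf.
Improved quantum boosting.
arXiv:2009.08360, September 2020. Numbering refers to this version.

\bibitem[Kal07]{Kal07}
S.~Kale.
Boosting and hard-core set constructions: a simplified approach.
ECCC report TR07-131, 2007.

\bibitem[KK09]{KK09}
A.~Kalai and V.~Kanade.
Potential-based agnostic boosting.
In \emph{Proceedings of NIPS}, 2009.

\bibitem[ORR13]{ORR13}
M.~Ozols, M.~Roetteler, and J.~Roland.
Quantum rejection sampling.
\emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Ser03]{Ser03}
R.~Servedio.
Smooth boosting and learning with malicious noise.
\emph{Journal of Machine Learning Research}, 4:633--648, 2003.

\bibitem[SF12]{SF12}
R.~Schapire and Y.~Freund.
\emph{Boosting: Foundations and Algorithms}.
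MIT Press, 2012.

\bibitem[YLC14]{YLC14}
T.~Yoder, G.~H. Low, and I.~Chuang.
Fixed-point quantum search with an optimal number of queries.
\emph{Physical Review Letters}, 113:210501, 2014.

\end{thebibliography}

\appendix

\section{Two supplements}

Nothing in this appendix is needed for Theorem~\ref{th:main}. Here we do use two standard quantum subroutines, each with an error parameter $\beta\in(0,1/2]$.

\begin{theorem}[Fixed-point amplitude amplification~\cite{YLC14}]\label{th:aa}
Let $U$ be a $q$-qubit unitary with $U\ket{0^q}=\sqrt{a}\ket{\phi_0}\ket{0}+\sqrt{1-a}\ket{\phi_1}\ket{1}$, where $a$ is unknown, and let $a_0\in(0,1]$. There is a procedure that uses $L=O(\log(1/\beta)/\sqrt{a_0})$ applications of $U$ and $U^\dagger$ and $O(qL)$ other gates, and outputs $\ket{\phi_0}$ whenever it accepts. It never accepts if $a=0$, and accepts with probability at least $1-\beta$ if $a\geq a_0$.
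\end{theorem}

\begin{theorem}[Approximate counting~\cite{BHMT02}]\label{th:count}
Given query access to $m$ numbers in $[0,1]$ whose sum is at least~$1$, one can estimate that sum within a factor $1.1$, except with probability $\beta$, using $\tO(\sqrt{m}\log(1/\beta))$ queries and gates.
\end{theorem}

\subsection{The bound of Abbas et al.}

Let $U$ prepare $\ket{D_S}$ and apply the circuit of Claim~\ref{cl:filter} without its measurement. Replace Step~\ref{step:filter} of Algorithm~\ref{alg:cutoff} by one use of Theorem~\ref{th:aa}, with $a_0=\kappa$ and $\beta=\delta/(2TW)$. Accepted examples are still exactly $\ket{D_t}$, and an iteration with $\mu_t\geq\kappa$ is still skipped with probability at most $\delta/(2T)$. The proofs of Claims~\ref{cl:error}--\ref{cl:empirical} need nothing else. Theorem~\ref{th:main} therefore holds for this variant with cost
\[
\tO\left(\frac{T^2W}{\sqrt{\kappa}}\right)=\tO\left(\frac{W}{\sqrt{\eps}\gamma^4}\right),
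\]
which is the bound of~\cite{ACNW25}.

\subsection{Quantum SmoothBoost itself}

The algorithm of~\cite{IdW20} never skips. In place of our parameters and weights it uses $\kappa=\eps/2.2$, $\theta=\gamma/(2+\gamma)$, and
\[
w_t=(1-\gamma)^{\sum_{s<t}(fh_s-\theta)/2},\qquad M_t=\min(w_t,1),
\]
with $\mu_t$ and $D_t$ defined from $M_t$ as before. Iteration $t$ estimates $m\mu_t$ within a factor~$1.1$. If the estimate is below $\kappa m$, the algorithm returns the current majority vote. Otherwise it prepares $W$ copies of $\ket{D_t}$ by amplitude amplification and obtains $h_t$ from~$\mathcal{W}$.

Inequality~\eqref{eq:key} says that a concave function lies below its tangent. Applied to another concave function, the same fact replaces Servedio's two lemmas. Up to a change of variable, that function is the MadaBoost potential used in~\cite{KK09}.

\begin{claim}\label{cl:smooth}
If the algorithm obtains $h_1,\ldots,h_n$, then $\mu_1+\cdots+\mu_n\leq(2+\gamma)/\gamma^2$.
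\end{claim}

\begin{proof}
Let $\varphi(w)=w$ for $0<w\leq 1$, and $\varphi(w)=1+\ln w$ for $w>1$. This function is positive and concave, and $w\varphi'(w)=\min(w,1)$. With $r_t=w_{t+1}/w_t$, it follows that
\[
\varphi(w_{t+1})-\varphi(w_t)\leq M_t\cdot(r_t-1).
\]
Where $h_t$ is correct, $r_t=(1-\gamma)^{1/(2+\gamma)}\leq 2/(2+\gamma)$ by Bernoulli's inequality. Where it is wrong, $r_t$ is larger by a factor $1+\gamma/(1-\gamma)$. Using $1-2\gamma\leq(1-\gamma)^2$, we get
\[
\E_{D_t}[r_t]\leq\frac{2}{2+\gamma}\left(1+\Bigl(\frac12-\gamma\Bigr)\frac{\gamma}{1-\gamma}\right)
\leq\frac{2+\gamma(1-\gamma)}{2+\gamma}=1-\frac{\gamma^2}{2+\gamma}.
\]
So $\E_S[\varphi(w_t)]$ drops by at least $\mu_t\gamma^2/(2+\gamma)$ in iteration~$t$. It starts at $1$ and stays positive.
\end{proof}

Suppose all subroutines succeed. Every completed iteration then has $\mu_t\geq\kappa/1.1$, so by Claim~\ref{cl:smooth} there are at most $T=\lceil 3/(\kappa\gamma^2)\rceil=O(1/(\eps\gamma^2))$ of them. Theorem~\ref{th:aa} applies with $a_0=\kappa/1.1$ and the circuit of Claim~\ref{cl:filter}, adapted to the new~$M_t$. Theorem~\ref{th:count} applies because $\mu_1=1$ and, after a completed iteration, $m\mu_{t+1}\geq m(1-\gamma)\mu_t\geq m\kappa/2.2\geq 1$ for the sample size~\eqref{eq:oldm}. Hence with $\beta=\delta/(2(T+1)(W+1))$, all subroutines do succeed, except with probability~$\delta/2$.

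When the algorithm stops in iteration $t$, every misclassified point has $M_t=1$, so the empirical error is at most $\mu_t<1.1\kappa=\eps/2$. By Claim~\ref{cl:gen}, Quantum SmoothBoost is an $(\eps,\delta)$-PAC learner. Each value of $M_t$ costs $\tO(T)$ to compute, so the total cost is $\tO(T^2(W/\sqrt{\eps}+\sqrt{m}))$. For the sample size~\eqref{eq:oldm} this is~\eqref{eq:oldcost}, which proves \cite[Theorem~14]{IdW20} as originally stated.

\end{document}
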